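# Sensor Redundancy in Modular Discrete Event Systems Is Undecidable for Nonblocking Control and 2EXPSPACE-Complete for A-Diagnosability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider modular discrete event systems formed by a finite plant, free of deadlocks and unobservable cycles, and $n$ copies of a finite sensor. The sensors react to the events of the plant, including the unobservable ones, and issue observable reports that identify the sender. They never block the plant and do not communicate with each other. We ask whether some number of sensors suffices for a given task. We show that it is undecidable whether some $n$ admits a nonblocking supervisor, even for one fixed plant with eight states and deterministic sensors. No computable function bounds the least sufficient $n$. It is also undecidable whether some $n$ lets a supervisor enforce A-diagnosability, whether some $n$ gives every first occurrence of a fault a chance of being detected, and whether a nonblocking supervisor can enforce opacity for every $n$. In contrast, deciding whether some $n$ makes the uncontrolled system A-diagnosable is 2EXPSPACE-complete for nondeterministic plants and sensors.

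## 1. Introduction

Large discrete event systems (DES) are usually specified as parallel compositions of small automata. Under partial observation, the cost of analyzing such a modular system depends on the events that its modules share. Masopust and Yin [14] proved that weak detectability, opacity and A-diagnosability are EXPSPACE-complete for modular systems, and PSPACE-complete if no unobservable event is shared. Compositional methods that reduce this cost in practice have since been developed for opacity [15, 16].

These results concern a system whose modules are given. A designer who finds that the system reveals too little has a further question: can this be repaired by adding sensors? A sensor with memory is itself a module that shares unobservable events with the plant. If it is noisy, several copies of it may reveal more than one copy does. Classical sensor selection chooses from a finite set of events [23], whereas here the number of copies has no a priori bound.

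Systems with arbitrarily many identical modules have been studied both in supervisory control [12, 13, 17] and in verification. Their analysis becomes undecidable when modules pass information along a ring [20] or, for liveness, when one module can broadcast to the others [10]. Symmetric synchronization of all modules has behaved much better. Safety and liveness remain decidable in its presence [2], and so does the problem of steering arbitrarily many fully observed copies of an automaton to a target by common actions [3, 7]. Sensors interact very weakly, since they influence neither the plant nor each other. Moreover, an additional sensor never harms the supervisor, and the control problem is decidable for every fixed number of sensors [6]. One may therefore expect a computable number of sensors beyond which nothing more is gained.

In this paper, we show that there is no such number for control, and that there is one for A-diagnosability. Our main result is that it is undecidable whether some number of copies of a deterministic sensor admits a nonblocking supervisor for one fixed plant. The proof rests on a result of independent interest: it is undecidable whether a partial Boolean function of two words, computed by a finite automaton, has finite Vapnik–Chervonenkis dimension. The same plant and sensors give undecidability for the enforcement of opacity and of A-diagnosability, and for strong manifestability, which asks for detection with positive probability. We then prove that the redundancy problem for A-diagnosability itself, which asks for detection with probability one, is 2EXPSPACE-complete for nondeterministic plants and sensors. We are not aware of earlier results on the decidability of these problems.

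We use two standard ideas: letting several modules imitate one module [11], and encoding doubly exponential distances by nested addresses [19]. The repetition of rounds in our last reduction follows [14].

## 2. Preliminaries and Definitions

A DES is a nondeterministic finite automaton (NFA) $G=(X,\Sigma,\delta,I)$ with a nonempty set $I$ of initial states. A *run* is a finite path from an initial state. The alphabet is divided into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$. The projection $P$ erases the unobservable events and keeps every other symbol. The *observation* of a run is the projection of its label. As in [14], a *plant* is assumed to have no deadlock and no cycle of unobservable events.

**Definition 1 (Sensor).** A *sensor* for a plant $G$ is an NFA $T=(Q,\Sigma\cup\Gamma,\eta,J)$, with $J\neq\emptyset$ and $\Gamma\cap\Sigma=\emptyset$, such that $\eta(q,\sigma)\neq\emptyset$ for all $q\in Q$ and $\sigma\in\Sigma$. The events of $\Gamma$ are called *reports* and are observable. Let $T_i$ be the copy of $T$ whose reports carry the index $i$. For $n\ge1$, we write
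$$G[n]=G\,\|\,T_1\,\|\cdots\|\,T_n .$$

Thus all modules move together on an event of $\Sigma$, and $T_i$ moves alone on its reports. By definition, a sensor can follow any behavior of the plant without reporting.

Given fault events $\Sigma_F\subseteq\Sigma_{uo}$, a run is *faulty* if it contains one of them, and *fault-free* otherwise. It is *revealing* if all runs with the same observation are faulty.

For control, we are given controllable events $\Sigma_c\subseteq\Sigma_o$ and marked plant states $X_m\subseteq X$. Reports are uncontrollable. A *supervisor* for $G[n]$ maps every observation to a set of enabled controllable events. A run is *allowed* if each of its controllable events is enabled at the observation that precedes it. Since controllable events are observable, two runs with the same observation are either both allowed or both not. The supervisor is *nonblocking* if every allowed run extends to an allowed run that ends with the plant in $X_m$. All results hold whether or not supervisors are required to be finite-state.

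The class 2EXPSPACE consists of the problems decidable in space $2^{2^{p(k)}}$ on inputs of length $k$, for some polynomial $p$.

## 3. Redundancy for Supervisory Control

**Definition 2 (Redundancy for control).** Given a plant $G$, sets $\Sigma_c$ and $X_m$, and a sensor $T$, the *redundancy problem for control* asks whether $G[n]$ has a nonblocking supervisor for some $n$.

A nonblocking supervisor for $G[n]$ also works for $G[n+1]$ by ignoring the last sensor. The problem therefore asks whether all sufficiently large numbers of sensors suffice.

We first study a problem on words. A *classifier* is a complete deterministic automaton $\mathcal A$ over $\{0,1\}\times\{0,1\}$ whose states carry outputs from $\{0,1,\bot\}$. For binary words $u,v$ of equal length, $\mathcal A(u,v)$ is the output after reading $u$ and $v$ in parallel.

Let $v_1,\dots,v_n$ be words of equal length. A vector $t\in\{0,1\}^n$ is *realized* on these words if there is a word $u$ with $\mathcal A(u,v_i)=t_i$ for all $i$. The words are *shattered* if every vector is realized. The *dimension* $\dim\mathcal A$ is the supremum of the sizes of shattered families. It is the Vapnik–Chervonenkis dimension of a partial concept class in the sense of [1]. Subfamilies of shattered families are shattered, so some $n$ words are shattered if and only if $n\le\dim\mathcal A$.

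**Lemma 3.** *It is undecidable whether a classifier has finite dimension.*

*Proof.* Let $\mathcal M$ be a deterministic Turing machine started on a blank one-way infinite tape, whose head never leaves the tape. We construct a classifier whose dimension is finite if and only if $\mathcal M$ halts.

A configuration of width $\ell$ is a word of $\ell$ tape symbols, one of which is annotated with a state. It is *initial* if all symbols are blank and the first carries the initial state. We write $z\vdash z'$ if $z$ and $z'$ are configurations of equal width and $\mathcal M$ moves from $z$ to $z'$ in one step. A finite automaton reading $z$ and $z'$ in parallel can check this relation. A *chain* of length $k$ is a sequence $z_1\vdash\dots\vdash z_k$ with $z_1$ initial. If $\mathcal M$ halts after $m$ steps, every chain has length at most $m+1$. Otherwise, for every $\ell$ there is a chain of length $\ell$ and width $\ell$.

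The plan is to line up the words of a shattered family and their witnesses in consecutive slots, and to make them spell a chain. The classifier sees only two words at a time, so it cannot require that a slot be taken by some word. Instead, it requires that every available word take the next slot at some time.

*Construction.* We use a larger alphabet first. A *frame* is a word $s_1\cdots s_k\,z\,\#$ with $k\ge1$. The *slots* $s_j$ belong to $\{0,1,\bar0,\bar1\}$, and at most one of them is barred. The *content* $z$ is a word over the alphabet of configurations, which is disjoint from the other symbols. A *script* is a nonempty concatenation of frames. Two scripts are *aligned* if they have the same length and have their slots and their symbols $\#$ at the same positions.

A script *occupies* the slots in which it has a barred symbol. It is *present* in a frame if it occupies a slot of that frame. A *visit* of a script is a maximal interval of consecutive frames in which it is present. For aligned scripts, $y$ *follows* $x$ in a frame if $y$ occupies the slot immediately after the one occupied by $x$.

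For $b\in\{0,1\}$, let $L_b$ be the set of pairs $(u,v)$ of aligned scripts that satisfy (C1), and that satisfy (C2)–(C4) for both $(x,y)=(u,v)$ and $(x,y)=(v,u)$.

- **(C1)** The script $u$ has a visit throughout which it occupies slot 1 and whose first frame has exactly one slot.
- **(C2)** In every slot occupied by $x$, the symbol of $y$ is the unbarred bit $b$.
- **(C3)** For every visit $V$ of $x$, either $y$ is present in the first frame of $V$, or $y$ has a visit $V'\subseteq V$ such that $y$ follows $x$ throughout $V'$ and occupies the last slot in the first frame of $V'$.
- **(C4)** In every frame, if $x$ occupies slot 1, then its content is an initial configuration. If $y$ follows $x$, then their contents satisfy $z_x\vdash z_y$.

These conditions are expressible in monadic second-order logic over the positions of the pair. Hence $L_0$ and $L_1$ are regular, and automata for them can be computed [5]. They are disjoint by (C1) and (C2).

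Encode all symbols by binary words of one common length. Let $\mathcal A$ output $b$ on the codes of pairs from $L_b$, and $\bot$ on all other pairs. Only codes of scripts can take part in shattering, so we identify scripts with their codes.

*If $\mathcal M$ halts, the dimension is finite.* Let $v_1,\dots,v_n$ be shattered, and choose a script $u_t$ realizing each $t\in\{0,1\}^n$. Call the scripts $u_t$ *rows*, the scripts $v_i$ *columns*, and both kinds *tokens*. Every row is aligned with every column, so all tokens are aligned.

No two tokens occupy the same slot of a frame. For a row and a column, this is (C2). If $u_t$ and $u_{t'}$ occupy the same slot, then the symbol of $v_i$ there equals both $t_i$ and $t'_i$ for every $i$, so $t=t'$. If $v_i$ and $v_j$ occupy the same slot, then $t_i=t_j$ for every $t$, so $i=j$.

We claim that for every $1\le j\le n$ there are distinct tokens $x_1,\dots,x_j$ of alternating kinds and a visit $V_j$ of $x_j$ such that

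1. $x_i$ occupies slot $i$ throughout $V_j$, for all $i\le j$, and
2. the first frame of $V_j$ has exactly $j$ slots.

For $j=1$, take any row and apply (C1). Let the claim hold for some $j<n$. There are at least $n$ tokens of each kind, so we can choose a token $y\notin\{x_1,\dots,x_j\}$ of the kind opposite to that of $x_j$. All slots of the first frame of $V_j$ are occupied by $x_1,\dots,x_j$. Hence $y$ is absent from that frame. By (C3), $y$ has a visit $V_{j+1}\subseteq V_j$ throughout which it occupies slot $j+1$, and this slot is the last one in the first frame of $V_{j+1}$. Setting $x_{j+1}=y$ proves the claim.

By (C4), the contents of $x_1,\dots,x_n$ in any frame of $V_n$ form a chain. If $\mathcal M$ halts after $m$ steps, then $n\le m+1$.

*If $\mathcal M$ does not halt, the dimension is infinite.* Fix $n\ge1$. Now let the rows be the vectors $t\in\{0,1\}^n$, and let the columns be the numbers $1,\dots,n$. The *bit* of a row $t$ and a column $i$ is $t_i$. Let $\ell=2^n+n$, and let $z_1\vdash\dots\vdash z_\ell$ be a chain.

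A *stack* is a nonempty sequence of distinct tokens that begins with a row and alternates between the two kinds. If $\pi y_1,\dots,\pi y_r$ are the stacks extending a stack $\pi$ by one token, define the list
$$\mathrm{Tour}(\pi)=\pi,\ \mathrm{Tour}(\pi y_1),\ \pi,\ \dots,\ \pi,\ \mathrm{Tour}(\pi y_r),\ \pi .$$
For $r=0$, the list consists of $\pi$ alone. The recursion ends because stacks have length at most $\ell$. Concatenate the tours of all one-element stacks.

Every token $y$ receives a script with one frame for each entry $x_1\cdots x_k$ of this list. The frame has $k$ slots. Its $j$th slot contains $\bar0$ if $y=x_j$, the bit of $y$ and $x_j$ if they are of opposite kinds, and $0$ otherwise. Its content is $z_j$ if $y=x_j$, and $z_1$ if $y$ is not in the stack.

Consider the scripts of a row $t$ and a column $i$. They are aligned and satisfy (C4), and they satisfy (C2) with $b=t_i$.

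The visits of a token $x$ are exactly the segments $\mathrm{Tour}(\pi)$ with $\pi$ ending in $x$. Indeed, these segments consist of precisely the entries containing $x$. An entry adjacent to such a segment is either $\pi$ without its last token or the one-element stack of another row, and neither contains $x$.

Hence $\mathrm{Tour}(t)$ witnesses (C1). If $\pi$ ends in $x$, and $y$ is of the opposite kind and does not occur in $\pi$, then $\mathrm{Tour}(\pi y)$ witnesses (C3). The pair therefore belongs to $L_{t_i}$, and the $n$ column scripts are shattered. ∎

**Example 4.** Let $n=1$, with rows $A=(0)$ and $B=(1)$ and one column $C$. The list of stacks is
$$A,\ AC,\ ACB,\ AC,\ A,\ B,\ BC,\ BCA,\ BC,\ B .$$
In the third frame, the slots of $A$, $C$ and $B$ are $\bar000$, $0\bar01$ and $01\bar0$, and their contents are $z_1$, $z_2$ and $z_3$.

We can now prove the main result.

**Theorem 5.** *The redundancy problem for control is undecidable. This holds for one fixed deterministic plant with eight states, fixed sets $\Sigma_c$ and $X_m$, and deterministic sensors with three reports.*

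*Proof.* The plant $G_*$ has the states $0,0',1,1',2,2',\mathit{good},\mathit{bad}$, and its initial state is $0$. The events $a,\diamond,c,d,d'$ are observable. The events $h$ and $f$ are unobservable, and $f$ is the fault. The transitions are
$$0\xrightarrow{h}0',\qquad 0'\xrightarrow{a}0,\qquad 0\xrightarrow{\diamond}1,\qquad 0'\xrightarrow{\diamond}1,$$
$$1\xrightarrow{f}1',\qquad 1\xrightarrow{c}2,\qquad 1'\xrightarrow{c}2',$$
$$2\xrightarrow{d}\mathit{good},\qquad 2'\xrightarrow{d'}\mathit{good},\qquad 2\xrightarrow{d'}\mathit{bad},\qquad 2'\xrightarrow{d}\mathit{bad},$$
together with a self-loop under $a$ at every state except $0'$. Let $\Sigma_c=\{c,d,d'\}$ and $X_m=\{\mathit{good}\}$. The supervisor thus has to permit $c$ at some moment and then declare correctly whether $f$ has occurred.

For a classifier $\mathcal A$, we define a sensor $T_{\mathcal A}$ with reports $r$, $\mathit{yes}$ and $\mathit{no}$. It stores a state of $\mathcal A$, initially the initial one, and two bits $e$ and $b$, initially zero. We call $b$ its *setting*. It also remembers which of $\diamond,f,c$ have occurred. It behaves as follows.

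- Until $c$ occurs, the report $r$ is possible and flips $b$.
- Until $\diamond$ occurs, the event $h$ sets $e$ to one, and the event $a$ feeds $(e,b)$ to $\mathcal A$ and resets $e$ to zero.
- At the first $c$, the sensor fixes its *verdict*. This is $\mathit{yes}$ if $f$ has occurred or the output of $\mathcal A$ equals $b$, and $\mathit{no}$ otherwise. From then on, the sensor can report its verdict once, and nothing else.

In all other cases, plant events leave these data unchanged.

Consider a run of $G_*[n]$ that contains $\diamond$. The settings of sensor $i$ at the events $a$ before $\diamond$ form a word $v_i$. The values of $e$ at these events form a word $u$, common to all sensors. If the run contains $c$, let $t$ be the vector of settings at that event. The observation determines $v_1,\dots,v_n$ and $t$. On the other hand, $u$ can be replaced by any word of the same length without changing the observation up to $c$, by placing the events $h$ accordingly. This gives two facts.

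**(F1)** In a faulty run containing $c$, all verdicts are $\mathit{yes}$. In a fault-free run containing $c$, if $t$ is not realized on $v_1,\dots,v_n$, then some verdict is $\mathit{no}$.

**(F2)** If the words $v_1,\dots,v_n$ of a faulty run are shattered, then the run has a fault-free *twin* with the same observation. If the run ends in $\mathit{good}$, its twin ends in $\mathit{bad}$.

Fact (F1) follows from the definition of the verdicts. For (F2), delete $f$ and, if $c$ occurs, replace $u$ by a word realizing $t$. All verdicts remain $\mathit{yes}$. A faulty run reaches $\mathit{good}$ only by $d'$, which takes its twin from $2$ to $\mathit{bad}$.

We show that $G_*[n]$ has a nonblocking supervisor if and only if $n>\dim\mathcal A$.

Assume that $n>\dim\mathcal A$. The supervisor enables $c$ exactly when the current vector of settings is not realized on $v_1,\dots,v_n$. It disables $d$ and $d'$ until all verdicts have been reported. Then it enables $d'$ if all are $\mathit{yes}$, and $d$ otherwise. This supervisor is finite-state, because the realized vectors can be read from the set of $n$-tuples of states of $\mathcal A$ consistent with the observation.

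By (F1), no allowed run reaches $\mathit{bad}$. Every allowed run can be continued to $\mathit{good}$ by performing those of the following steps that remain: execute $\diamond$, flip the settings to a vector that is not realized, execute $c$, report all verdicts, and execute the enabled declaration. The required vector exists because $v_1,\dots,v_n$ are not shattered.

Assume that $n\le\dim\mathcal A$. Let $s$ be a run that produces shattered words $v_1,\dots,v_n$ and ends with $\diamond f$. It contains no controllable event, so every supervisor allows it. If a supervisor allows an extension of $s$ to $\mathit{good}$, then it also allows the twin from (F2), which ends in $\mathit{bad}$. Hence no supervisor is nonblocking.

Thus some $n$ suffices if and only if $\dim\mathcal A$ is finite, which is undecidable by Lemma 3. ∎

**Corollary 6.** *On the positive instances of Theorem 5, the least sufficient number of sensors is not bounded by any computable function of the size of the sensor.*

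*Proof.* For $T_{\mathcal A}$, this number is $\dim\mathcal A+1$. For each fixed $n$, the shattered $n$-tuples form an effectively regular language, since regular languages are closed under intersection and projection. Hence $n>\dim\mathcal A$ is decidable. Testing this inequality for all $n$ up to a computable bound would contradict Lemma 3. ∎

## 4. Redundancy for Opacity

If the reports are also seen by an intruder, the question is whether a secret can be protected however many sensors are installed. We use supervisory enforcement of opacity [9], with an intruder who knows the supervisor and has the same observation.

**Definition 7 (Opacity enforcement).** Let $X_S\subseteq X$ be a set of secret plant states. A supervisor for $G[n]$ *enforces opacity* if, for every allowed run, some allowed run with the same observation ends with the plant outside $X_S$.

**Theorem 8.** *It is undecidable whether, for every $n$, the system $G[n]$ has a nonblocking supervisor that enforces opacity. This holds for the plant $G_*$, fixed sets $\Sigma_c,X_m,X_S$, and deterministic sensors.*

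*Proof.* We reuse the sensor $T_{\mathcal A}$. Let $\Sigma_c=\{a,\diamond\}$ and $X_S=\{1',2'\}$, and mark all states except $0$ and $0'$. By Lemma 3, it suffices to show that the required supervisor exists if and only if $n\le\dim\mathcal A$.

Let $v_1,\dots,v_n$ be shattered words of length $k$. After $j<k$ events $a$, the supervisor disables $\diamond$, and it enables $a$ exactly when the setting of every sensor $i$ is the $(j+1)$st letter of $v_i$. After $k$ events $a$, it enables only $\diamond$. After $\diamond$, it enables both events.

This supervisor is nonblocking because the settings can be flipped as needed. An allowed run that ends in $X_S$ is faulty and produces $v_1,\dots,v_n$. Its twin from (F2) is allowed and ends outside $X_S$.

Conversely, let $n>\dim\mathcal A$. A nonblocking supervisor allows some run ending with $\diamond$. Continue it by $f$, by flips to a vector that is not realized, by $c$, and by all verdicts. These events are uncontrollable. By (F1), every run with the resulting observation is faulty, and hence ends in $2'$. The supervisor therefore does not enforce opacity. ∎

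## 5. Redundancy for A-Diagnosability

Redundancy does not help with diagnosability in the sense of Sampath et al. [18]. If all sensors imitate one sensor, two runs of $G[1]$ with the same observation become two such runs of $G[n]$. The situation is different for notions that ask for the possibility of detection.

**Definition 9 (A-diagnosability and its variants).** A system is *A-diagnosable* [21] if every faulty run extends to a revealing run. It is *strongly manifestable* [8] if every run that ends with its first fault extends to a revealing run. A supervisor *enforces A-diagnosability* (cf. [4]) if every allowed run has a proper allowed extension, and every allowed faulty run extends to an allowed revealing run.

If all transitions have positive probabilities, the first notion means that faults are detected with probability one. The second means that every first occurrence of a fault is detected with positive probability. For deterministic systems, our definition of A-diagnosability is that of [14]. For nondeterministic systems, we extend runs rather than words in order to keep the probabilistic meaning.

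The *redundancy problem for A-diagnosability* asks, given $G$, $\Sigma_F$ and $T$, whether $G[n]$ is A-diagnosable for some $n$.

**Example 10.** A plant repeatedly executes one of two unobservable events $h_0,h_1$, followed by an observable event $a$. Between these rounds it may fail, after which it executes only $a$. After each $a$, the sensor may issue one report before the next $a$. The report is the index of the event $h_j$ that preceded this $a$, or either bit if the fault preceded it. Every observation of $G[1]$ has a fault-free explanation. However, $G[2]$ is A-diagnosable, because two different reports after the same $a$ reveal the fault.

We first settle the two variants.

**Theorem 11.** *For the plant $G_*$, with $\Sigma_F=\{f\}$ and $\Sigma_c=\{c,d,d'\}$, and for deterministic sensors, it is undecidable*

1. *whether $G_*[n]$ is strongly manifestable for some $n$, and*
2. *whether, for some $n$, a supervisor for $G_*[n]$ enforces A-diagnosability.*

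*Proof.* We show that, for the sensor $T_{\mathcal A}$, each property holds for $G_*[n]$ if and only if $n>\dim\mathcal A$.

Let $n>\dim\mathcal A$. A run ending with $f$ can be continued by flips to a vector that is not realized, by $c$, and by all verdicts. The result is revealing by (F1). The supervisor from Theorem 5 permits $c$ only at vectors that are not realized, so every allowed faulty run can be completed in this way. The uncontrollable event $a$ is always possible, so there is no deadlock.

Let $n\le\dim\mathcal A$. The run $s$ from the proof of Theorem 5 ends with its first fault and is allowed by every supervisor. By (F2), none of its extensions is revealing. ∎

This reduction does not apply to A-diagnosability without control, because a faulty run may spend the single event $c$ on an uninformative vector. A-diagnosability requires that detection remain possible after every failed attempt. We now use this requirement to obtain a decision procedure.

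Let $\Box$ be a new symbol, and let $G_\Box$ be $G$ with a self-loop under $\Box$ at every state. A *schedule* is a word over $\Sigma\cup\{\Box\}$. Its boxes are the places where sensors may report, and $P$ keeps them. If $w$ has $k$ boxes and $\beta\in(\Gamma^*)^k$, then $w[\beta]$ is obtained by replacing the $j$th box by the $j$th word of $\beta$. We write $\beta\gamma$ for the concatenation of tuples. For $R\subseteq Q$, let
$$B(R,w)=\{\beta\mid \eta(R,w[\beta])\neq\emptyset\}.$$
This set describes the reports that a sensor starting in $R$ can issue along $w$.

A faulty run of $G[1]$ determines a *situation* $(x,q,E)$. Here $(x,q)$ is its last state, and $E\subseteq X\times Q$ is the set of last states of the fault-free runs of $G[1]$ with the same observation. Put $E_y=\{p\mid(y,p)\in E\}$.

A *rival* of a schedule $w$ is a pair $(y,w')$ such that $E_y\ne\emptyset$, the schedule $w'$ labels a fault-free path of $G_\Box$ from $y$, and $P(w')=P(w)$. The situation is *resolvable* if some schedule $w$ labels a path of $G_\Box$ from $x$ and satisfies
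$$B(\{q\},w)\not\subseteq B(E_y,w')\qquad\text{for every rival }(y,w')\text{ of }w .$$

**Lemma 12.** *The system $G[n]$ is A-diagnosable for some $n$ if and only if every situation is resolvable.*

*Proof.* Assume first that every situation is resolvable. If there is none, there is no faulty run and nothing to prove.

Fix a situation $(x,q,E)$ and a resolving schedule $w$. Since $G$ has no unobservable cycle, some number $H$ bounds the number of unobservable events on every plant path with the same observable plant events as $w$. In particular, $w$ has finitely many rivals. Choose $\beta_1,\dots,\beta_k\in B(\{q\},w)$, with $k\ge1$, such that for every rival $(y,w')$ some $\beta_i$ lies outside $B(E_y,w')$. Let $N$ be the maximum of $k(H+1)$ over all situations, and put
$$n=N\,|Q|\,2^{|X||Q|}.$$

Consider a faulty run $s$ of $G[n]$. Its restriction to the plant and one sensor determines a situation. The plant state is common to all of them, so at least $N$ sensors have the same situation $(x,q,E)$. With $w,H,k$ chosen for this situation, form $H+1$ disjoint teams of $k$ of these sensors.

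Extend $s$ by letting the plant follow $w$. At the $j$th box, the teams report one after another. Within each team, the $i$th member issues the $j$th word of $\beta_i$, for $i=1,\dots,k$. Call the reports of one team at one box a *block*. All other sensors remain silent.

Suppose that a fault-free run has the same observation as the extended run. Split it after a prefix with the observation of $s$, and let $y$ be its plant state there. At this point, every team member is in a state of $E_y$. The rest of the run contains at most $H$ unobservable events, each of which lies strictly inside at most one block. Hence some team has none of its blocks interrupted.

In the rest of the run, replace each block of this team, including the empty ones, by a box, and erase all other reports. This gives a rival $(y,w')$ with $\beta_i\in B(E_y,w')$ for all $i$, a contradiction. The extended run is therefore revealing.

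Assume now that $G[n]$ is A-diagnosable. We use the following consequence.

**($*$)** Let a schedule $w$ label a faulty run of $G_\Box$ ending in $x$, and let $q\in\eta(J,w[\beta])$. Then there are a schedule $v$ labeling a path from $x$ and tuples $\gamma_1,\dots,\gamma_n\in B(\{q\},v)$ with this property: for every fault-free run of $G_\Box$ whose label $w'$ satisfies $P(w')=P(wv)$, some $\beta\gamma_i$ lies outside $B(J,w')$.

To prove ($*$), let all $n$ sensors follow the same path to $q$, issuing the words of $\beta$ one sensor after another at each box. This is a faulty run of $G[n]$, so it has a revealing extension. Replace each report in the added part by a box to obtain $v$. Let $\gamma_i$ record the reports of sensor $i$, with empty words at the other boxes. If some $w'$ violated ($*$), filling its boxes with the same reports would give a fault-free run with the observation of the revealing run, which is impossible.

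Let $(x,q,E)$ be the situation of a faulty run with label $w_0[\beta_0]$, where $w_0$ has one box for each report. Let $w_1,\dots,w_m$ be the finitely many labels of fault-free runs of $G_\Box$ with projection $P(w_0)$. By the definition of $E$,
$$p\in E_y\ \Longrightarrow\ \text{for some } i,\ w_i\text{ can lead }G_\Box\text{ to }y\text{ and }p\in\eta(J,w_i[\beta_0]).\tag{1}$$

Say that a tuple $\gamma$ *excludes $w_i$ against $w'$* if $w_iw'$ does not label a fault-free run of $G_\Box$, or if $\beta_0\gamma\notin B(J,w_iw')$. Exclusion persists when $w'$ and $\gamma$ are extended with matching numbers of boxes and words.

We construct a schedule $w$, together with a path from $x$, and a finite nonempty family $\mathcal B$ of tuples from $B(\{q\},w)$, each together with a sensor path from $q$. After stage $j$, the following invariant holds: for every $w'$ with $P(w')=P(w)$, some member of $\mathcal B$ excludes all of $w_1,\dots,w_j$ against $w'$. At stage zero, $w$ is empty and $\mathcal B$ consists of the empty tuple.

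In stage $j$, process one at a time the members present at the beginning of the stage. To process $\gamma$, apply ($*$) to the current $w_0w$ and $\beta_0\gamma$, at the last states of the chosen paths. Append the resulting schedule $v$ to $w$. Replace $\gamma$ by its $n$ *children* $\gamma\gamma_1,\dots,\gamma\gamma_n$. Extend all other members by empty words, which is possible because sensors never block the plant.

At the end of the stage, take any $w'$ with $P(w')=P(w)$. By the invariant, some member from the beginning of the stage excludes $w_1,\dots,w_{j-1}$ against a prefix of $w'$. By ($*$), one of its children excludes $w_j$ against a prefix of $w'$. Both exclusions persist, so the invariant holds for $j$.

After stage $m$, let $(y,w')$ be a rival of $w$, and let $\gamma\in\mathcal B$ exclude all $w_i$ against $w'$. If $\gamma\in B(E_y,w')$, then (1) gives an $i$ such that $w_iw'$ labels a fault-free run and $\beta_0\gamma\in B(J,w_iw')$. This contradicts the choice of $\gamma$. Hence $w$ resolves the situation. ∎

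**Theorem 13.** *The redundancy problem for A-diagnosability is 2EXPSPACE-complete for nondeterministic plants and sensors as defined in Section 2.*

*Proof.* The situations can be listed by exploring the product of $G[1]$, a bit recording the fault, and the observer of the fault-free part of $G[1]$. By Lemma 12, it remains to test whether a situation $(x,q,E)$ is resolvable.

We construct an NFA $\mathcal N$ that reads a schedule $w$ and guesses a rival. Its states are the pairs $(y,Z)$ with $y\in X$ and $Z\subseteq Q\times2^Q$. Its initial states are $(y,\{(q,E_y)\})$ with $E_y\ne\emptyset$. A transition replaces every pair $(p,R)\in Z$ as follows.

- On reading an unobservable event $\sigma$, by all $(p',R)$ with $p'\in\eta(p,\sigma)$. The state $y$ is unchanged.
- On an $\varepsilon$-move that takes $y$ along a transition under some $\sigma\in\Sigma_{uo}\setminus\Sigma_F$, by $(p,\eta(R,\sigma))$.
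- On reading an observable event $\sigma$, by all $(p',\eta(R,\sigma))$ with $p'\in\eta(p,\sigma)$. The state $y$ moves along a transition under $\sigma$.
- On reading $\Box$, by all $(p',\eta(R,\rho))$ with $\rho\in\Gamma^*$ and $p'\in\eta(p,\rho)$. The state $y$ is unchanged.

By induction, after reading $w$ and guessing a rival $(y_0,w')$, the set $Z$ consists of the pairs $(p,\eta(E_{y_0},w'[\beta]))$ with $p\in\eta(q,w[\beta])$, over all $\beta$. Let a state be accepting if $Z$ contains no pair $(p,\emptyset)$. Then $\mathcal N$ accepts $w$ if and only if $B(\{q\},w)\subseteq B(E_{y_0},w')$ for some rival.

The situation is thus resolvable if and only if the language generated by $G_\Box$ from $x$ is not included in the language of $\mathcal N$. The automaton $\mathcal N$ has $|X|\,2^{|Q|2^{|Q|}}$ states, and inclusion for NFAs is decidable in polynomial space. Hence the problem is in 2EXPSPACE.

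For hardness, we use corridor tiling. An instance consists of tiles with horizontal and vertical compatibility relations, a first tile, a last tile, and a number $k\ge1$ in unary. It asks whether a rectangle of width $2^{2^k}$ and some height has a compatible tiling that, read row by row, begins and ends with the given tiles. This problem is 2EXPSPACE-complete by the standard encoding of space-bounded computations [22].

We encode a tiling row by row, ending each row with $\#$. A *cell* is a tile followed by $2^k$ items. An *item* consists of two bits and a $k$-bit *index*. The indices within a cell run from $0$ to $2^k-1$. The first bits of its items spell the *address* of the cell, which is its column number counted from zero. The second bits spell the address plus one, modulo $2^{2^k}$. Numbers are written with the least significant bit first, and the three kinds of bits use separate symbols. Let $\Delta$ be the resulting alphabet.

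A word over $\Delta$ fails to encode a tiling if and only if it has one of the following defects.

1. A local defect: a wrong format; a wrong sequence of indices; a second number that is not the successor of the address in the same cell; a row that does not start at address zero or does not end at its first all-one address; a horizontal mismatch; or a wrong first or last tile.
2. Two items with equal indices, in consecutive cells, such that the second bit of the former differs from the first bit of the latter.
3. Two cells with equal addresses, in consecutive rows, whose tiles are vertically incompatible.

An NFA of polynomial size recognizes the words with a local defect. In particular, it finds a wrong increment of an index by guessing the wrong digit.

The plant works in rounds with observations in $\Delta^*\diamond\circ$, where $\diamond$ and $\circ$ are new events. The fault $f$ is possible only as the very first event, and after it the plant can produce arbitrary rounds. Without the fault, the plant guesses a defect in each round:

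- For a local defect, it runs the above NFA.
- For a defect of type $j\in\{2,3\}$, it marks the two items or cells by an unobservable event $h_j$ directly after their first letters. It checks the format and all parts of the defect except the equality of the indices or addresses.

The event $\diamond$ is possible only if these checks succeed. A nonaccepting sink with self-loops under $\Delta$ prevents deadlocks. The plant has polynomial size and no unobservable cycle.

The sensor has reports $r$ and $r'$. A report $r$ before $\diamond$ *points to* the latest letter of $\Delta$ in the round, if there is one. The sensor *disproves* the guess of a round if it issues exactly two reports $r$ before $\diamond$, and one of the following holds.

- The guess has type 2, the reports point to digits at the same position in the two marked indices, and these digits differ.
- The guess has type 3, and the reports point to the first bits of two items, one in each marked cell, with equal indices and different first bits.

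A guess of type 2 or 3 can be disproved if and only if the unchecked equality is false. The rounds in which the guess is not disproved are recognized by a complete NFA of polynomial size. Indeed, inequality of two indices is verified by guessing a differing digit, and all other tests need only a counter up to $k$.

The sensor runs this NFA and restarts it at $\circ$. Between $\diamond$ and $\circ$, it can report $r'$ only if the NFA has accepted or $f$ has occurred. Its reports are otherwise unrestricted, and it never blocks a plant event.

If there is no tiling, every word has a defect, and the fault-free plant can make a true guess in every round. No sensor disproves such a guess, so each sensor can choose an accepting path whatever its reports are. An unfinished round is explained by completing it and taking a prefix. Hence no run of any $G[n]$ is revealing, although faulty runs exist.

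If $w$ encodes a tiling, take $n=|w|^2$, with one sensor for each pair of positions of $w$. Extend any faulty run by finishing its current round and then producing $w\diamond$, while each sensor points to its two positions. Then let all sensors report $r'$. In a fault-free run with this observation, the guess in the last round would be a false guess of type 2 or 3. Some sensor would disprove it and could not report $r'$. Hence the extension is revealing, and $G[n]$ is A-diagnosable. ∎

## 6. Conclusion

We showed that no algorithm decides whether some number of copies of a finite sensor suffices for nonblocking control, although the sensors influence neither the plant nor each other. The same fixed plant gives undecidability for the enforcement of opacity and A-diagnosability, and for strong manifestability. For A-diagnosability without control, the redundancy problem is 2EXPSPACE-complete, one exponential above the verification of a given modular system [14]. Our decision procedure uses the assumptions that sensors never block the plant and that the plant has no unobservable cycle. We leave open whether these assumptions can be removed.

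## References

[1] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[2] B. Aminof, S. Rubin, F. Zuleger, and F. Spegni. Liveness of parameterized timed networks. In *ICALP*, 2015.

[3] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, and A. A. Godbole. Controlling a population. *Logical Methods in Computer Science*, 15(3), 2019.

[4] N. Bertrand, É. Fabre, S. Haar, S. Haddad, and L. Hélouët. Active diagnosis for probabilistic systems. In *FoSSaCS*, 2014.

[5] J. R. Büchi. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 6, 1960.

[6] C. G. Cassandras and S. Lafortune. *Introduction to Discrete Event Systems*. Springer, 2nd edition, 2008.

[7] T. Colcombet, N. Fijalkow, and P. Ohlmann. Controlling a random population. *Logical Methods in Computer Science*, 17(4), 2021.

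[8] P. Dague, L. He, and L. Ye. How to be sure a faulty system does not always appear healthy? *Innovations in Systems and Software Engineering*, 16, 2020.

[9] J. Dubreil, P. Darondeau, and H. Marchand. Supervisory control for opacity. *IEEE Transactions on Automatic Control*, 55(5), 2010.

[10] J. Esparza, A. Finkel, and R. Mayr. On the verification of broadcast protocols. In *LICS*, 1999.

[11] S. M. German and A. P. Sistla. Reasoning about systems with many processes. *Journal of the ACM*, 39(3), 1992.

[12] Y. Liu, J. Komenda, and Z. Li. Supervisory control of multi-agent discrete-event systems with partial observation. arXiv:2103.10877, 2021.

[13] T. Masopust. Deciding relabeling observation consistency in multi-agent discrete-event systems. arXiv:2608.18866, 2026.

[14] T. Masopust and X. Yin. Complexity of detectability, opacity and A-diagnosability for modular discrete event systems. *Automatica*, 101, 2019. arXiv:1710.02877.

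[15] S. Mohajerani and S. Lafortune. Transforming opacity verification to nonblocking verification in modular systems. arXiv:1904.06242, 2019.

[16] M. Noori-Hosseini, B. Lennartson, and C. Hadjicostis. Incremental observer reduction applied to opacity verification and synthesis. arXiv:1812.08083, 2018.

[17] K. Rohloff and S. Lafortune. The verification and control of interacting similar discrete-event systems. *SIAM Journal on Control and Optimization*, 45(2), 2006.

[18] M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen, and D. Teneketzis. Diagnosability of discrete-event systems. *IEEE Transactions on Automatic Control*, 40(9), 1995.

[19] L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.

[20] I. Suzuki. Proving properties of a ring of finite-state machines. *Information Processing Letters*, 28(4), 1988.

[21] D. Thorsley and D. Teneketzis. Diagnosability of stochastic discrete-event systems. *IEEE Transactions on Automatic Control*, 50(4), 2005.

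[22] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*. Marcel Dekker, 1997.

[23] T.-S. Yoo and S. Lafortune. NP-completeness of sensor selection problems arising in partially observed discrete-event systems. *IEEE Transactions on Automatic Control*, 47(9), 2002.
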